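# Robust Fourier and Polynomial Curve Fitting with Pointwise Lists

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the curve fitting model studied by Guruswami and Zuckerman (FOCS 2016), a degree-$d$ polynomial $p$ with $\|p\|_\infty\le1$ is observed with noise $\delta$ at $N$ points, each of which is an arbitrary outlier with probability $\rho$. For fixed $\rho<1/2$, Kane, Karmalkar and Price obtained error $O(\delta)$, for every $\delta$, from $O(d\log d)$ Chebyshev samples or $O(d^2)$ uniform samples. For $\rho\ge1/2$, a list of polynomials with this accuracy must be exponentially long.**

**We ask how far these guarantees extend to fixed $\rho\ge1/2$ if the decoder may output a few values at each $x$, and for every $x$ one of them must be close to $p(x)$. At least $k=\lfloor1/(1-\rho)\rfloor$ values are needed. For equally spaced points on the circle we prove the following.**

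1) **With $k$ values, the Guruswami–Zuckerman error $O(\delta^{.99})$ is achievable from $O(d\log d)$ points, in time $\mathrm{poly}(N,1/\delta)$ for each $x$.**
2) **With $k$ values, error $O(\delta)$ requires $\Omega(d^k\log d)$ points when $0<\delta\le d^{-d}$.**
3) **With any constant number $L\ge k$ of values, the number of points needed to get error $O(\delta)$ for all $\delta$ lies between $d^{1+\Omega(1/\log L)}$ and $d^{1+O((\log L)^{-1/3})}$.**

**On $[-1,1]$, for $0<\delta\le d^{-2kd}$, error $O(\delta)$ with $k$ values requires $\Omega(d^k)$ Chebyshev samples or $\Omega(d^{2k})$ uniform samples.**

***Index Terms*—Polynomial regression; List decoding; Lower bounds.**

## I. Introduction

Robust curve fitting asks for a low-degree curve that explains noisy data in spite of outliers. In applications such as computer vision, several curves may share the data, so that most points are outliers for any one of them. This paper is about what can be recovered in that case.

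We use the model of Arora and Khot [AK03], as extended to the circle $\mathbb T$ by Guruswami and Zuckerman [GZ16]. An algebraic or trigonometric polynomial $p$ of degree at most $d$ with $\|p\|_\infty\le1$ is fixed. Each of $N$ sample points is independently declared an outlier with probability $\rho$. An adversary who sees all this chooses values $y_i\in[-1,1]$. At the other points, the *inliers*, these values must be within $\delta>0$ of $p$.

Guruswami and Zuckerman adapted the Welch–Berlekamp decoder to this model. They obtained error $O(\delta^{.99})$ for $\delta\ge d^{-c}$ and inverse polylogarithmic $\rho$, using $d\,\mathrm{polylog}(d)\log(1/\delta)$ points on the circle. Kane, Karmalkar and Price [KKP17], working on $[-1,1]$, removed these losses for every fixed $\rho<1/2$. They achieve error $O(\delta)$ for all $\delta$, from $O(d\log d)$ Chebyshev samples or $O(d^2)$ uniform samples, and both sample sizes are optimal.

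For $\rho\ge1/2$ the polynomial is not determined by the data. Without inlier noise, Sudan's algorithm [Sud97] finds a list of constant size from $O(d)$ points. With noise, the list must be exponentially long [AK03], [KKP17]. In the example of [KKP17], however, the exponentially many polynomials take essentially just two values at each point. This suggests a weaker goal.

**Input:** The $N$ sample points and the values $y_i$.

**Output:** For each $x$ in the domain, a set $S(x)$ of at most $L$ numbers, such that *for every $x$* some member of $S(x)$ is within $\Lambda\delta$ of $p(x)$.

We call a procedure for this task an *$(L,\Lambda)$-decoder*. Its failure probability is the worst case over $p$ and the adversary. The shortest possible list has size
$$k=\lfloor 1/(1-\rho)\rfloor,$$
because the adversary can imitate an equal mixture of $k$ constants.

Our first result shows that with lists of this size, the guarantee of [KKP17] breaks down badly at $\rho=1/2$. The exponent of $d$ in the lower bound rises again at $\rho=2/3,\,3/4,\dots$. Throughout, $\lambda=\ln(1/\delta)$, and the samples on $\mathbb T$ are $N>2d$ equally spaced points.

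**Theorem 1.** *(Shortest lists) Fix $\rho\in[1/2,1)$ and $\Lambda\ge1$. There is $c>0$ such that, for large $d$, every $(k,\Lambda)$-decoder fails with probability at least $1/(2k+2)$ in each of these cases.*

1) *On $\mathbb T$, when $\delta\le(\ln d)^{-2}$ and $N\le c\,d\ln d\cdot\min\{d,\lambda/\ln\lambda\}^{k-1}$.*
2) *On $[-1,1]$, when $\delta\le d^{-2kd}$ and there are at most $cd^{2k}$ equally spaced or uniformly random points, or at most $cd^k$ points from the Chebyshev distribution.*

Longer lists reduce the dependence on $\delta$, but no constant length removes it. To cover all accuracies at once, put
$$U=\ln\Lambda,\qquad D=\min\{d,\lambda\},\qquad N_0=d\Big(1+\frac{\ln d}{U}\Big).$$

**Theorem 2.** *(Longer lists on $\mathbb T$) Fix $\rho\in[1/2,1)$ and an integer $J\ge2$. There is $C=C(\rho,J)$ such that the following hold when $C\le U\le D$.*

1) *If $\delta\le(\ln d)^{-2}$, $D/U\ge C$ and $N\le N_0(D/U)^{1/(2J)}/192$, then every $(L,\Lambda)$-decoder with $L\le k^J/2$ fails with probability at least $1/3$.*
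2) *If $N\ge CN_0(D/U)^{1/J}$, then some $(L,\Lambda)$-decoder with $L=\exp(O_\rho(J^2\ln^2J))$ fails with probability at most $1/N$.*

Taking $\Lambda$ constant gives the third item of the abstract, with Theorem 3 below covering small $L$. Taking $D/U$ constant shows that an error of the shape in [GZ16] can be unavoidable. With $O(d)$ points and lists of constant size, the error is at least $\delta^{1-\Omega(1)}$ throughout the range $e^{-d}\le\delta\le(\ln d)^{-2}$.

Finally, a polynomial loss as in Theorem 1 is the worst that can happen.

**Theorem 3.** *(Decoding on $\mathbb T$) Fix $\rho\in[1/2,1)$. There are constants $C,E$ such that, for large $d$, the following hold with failure probability at most $1/N$.*

1) *If $C\le U\le D$ and $N\ge CN_0(D/U)^E$, there is a $(k,\Lambda)$-decoder.*
2) *If $C\le U\le\lambda$ and $N\ge CN_0(\lambda/U)^E$, there is one that computes any requested $S(\theta)$ in $\mathrm{poly}(N,1/\delta)$ arithmetic operations.*

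*For $\rho=1-1/k$ one can take $E=O(k\log k)$.*

With $U=\lambda/100$, this gives error $O(\delta^{.99})$ from $O(d\log d)$ points at every fixed outlier rate below $1$. The time is polynomial in the range $\delta\ge d^{-c}$ of [GZ16].

Two gaps remain. At $\rho=1-1/k$, the optimal exponent of $d$ for lists of size $k$ lies between $k$ and $O(k\log k)$. In Theorem 2, the logarithm of the optimal list size lies between $\Omega(J)$ and $\tilde O(J^2)$.

*Related work:* The closest results are the lower bounds of [KKP17]. We borrow three ideas from there: hiding a sum of bumps behind a mixture (see also [AK03]), exploiting a run of outliers, and using Chebyshev growth at an endpoint. Their bumps sit side by side, which costs nothing when lists are pointwise. Ours are nested at different scales around one point.

List-valued prediction has been studied in PAC learning [CP23], [PS24], where the loss is averaged over $x$. List-decodable regression [KKK19] outputs a short list of whole hypotheses under an anti-concentration assumption, which the exponential lower bounds rule out here. The multivariate results of [ABBGK24] concern $\rho<1/2$.

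## II. Fitting a Fourier polynomial when most points are outliers

Let $\mathcal T_d$ be the space of real trigonometric polynomials of degree at most $d$. The sample points are $a_i=2\pi i/N$. We write $\alpha=1-\rho$, so that $1/(k+1)<\alpha\le1/k$. Implied constants may depend on $\rho$.

### A. Tools from approximation theory

We use the following classical facts.

- If $p\in\mathcal T_d$, then $\|p'\|_\infty\le d\|p\|_\infty$ and $|p(z)|\le\|p\|_\infty e^{d|\mathrm{Im}\,z|}$.
- An algebraic polynomial of degree $m$ bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^m$ at real $|x|\ge1$.
- The Chebyshev polynomials satisfy $T_m(\cosh u)=\cosh mu$.

The upper bounds need two further lemmas, which are proved in the appendix by standard methods. In both, $X$ is a translate of $\mathbb Z$, $\epsilon\in(0,1)$, and $\kappa=1/(4\ln(8e/\epsilon))$.

**Lemma II.1.** *There are $V_0,C_1\ge10$, depending only on $\epsilon$, with the following property. Let $h$ be entire, with $|h|\le4$ at $\epsilon r$ or more points of $X\cap[-r,r]$.*

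1) *If $|h|\le e^V$ on $|z|\le8r$, where $V_0\le V\le\epsilon r$, then $|h|\le e^{(1-\kappa)V}$ on $|z|\le r$.*
2) *Let $1\le m\le\epsilon r/3$ be an integer. Suppose $h$ is an algebraic polynomial of degree at most $2m$, or $h(z)=q(2\pi z/N)$ with $q\in\mathcal T_m$ and $r\le N/(2\pi)$. Then $|h|\le e^{C_1m}$ on $|z|\le8r$.*

**Lemma II.2.** *Let $0<a\le1/2$ and $\eta=a(\kappa/16)^2/96$. Let $h$ be entire with $|h(z)|e^{-\sigma|\mathrm{Im}\,z|}$ bounded. Suppose that $V\ge\sigma r>0$ and*
$$\ln|h(x)|\le V(|x|/r)^{1-a}\qquad\text{for all real }|x|\ge r.$$

1) *For all complex $z$, $\ \ln|h(z)|\le(2V/a)(1+|z|/r)$.*
2) *Suppose also that $\max|h(\pm r)|=e^V$ and $2V_0\le V\le a\epsilon\eta r/8$. Then there is a dyadic interval $I$ meeting $[-r,r]$, with $\eta r/2<|I|\le\eta r$, such that $|h|\le e^{8V/a}$ on $I$, and $|h|\le e^{V/2}$ at fewer than $\epsilon|I|$ points of $X\cap I$.*

### B. Informal description of the ideas

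Measure values in units of $\delta$. Somewhere on the circle, about $\log d$ consecutive samples are outliers. Call the center of this run $0$. We look for many polynomials that are far apart at $0$ but fall into only $k$ clusters at every sample outside the run. The adversary reports a random cluster at each sample, and the data then reveal nothing about which polynomial is the true one.

For Theorem 1 we need $k+1$ polynomials of which some two are close at each sample. A single difference cannot be small everywhere else and large inside a run much shorter than $1/d$. But different pairs can take turns. One pair is close for $|\theta|\gtrsim1/d$, another for $1/d^2\lesssim|\theta|\lesssim1/d$, and so on down to $1/d^k$. The differences may be huge away from their turns, and a small $\delta$ makes room for this.

For Theorem 2 we use $J$ polynomials that are all large at $0$, but whose large sample values lie in disjoint annuli around $0$. Giving each one $k$ possible coefficients produces $k$ clusters at each sample and $k^J$ values at $0$.

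The upper bounds limit such nesting. Among any $k+1$ candidates, some pair agrees often at each scale, and this shrinks its difference at the next smaller scale.

### C. From clustered families to lower bounds

Let $g=\lceil(\ln d)/3\rceil$ and $\mathcal A=\{a_i:g\le i\le N-g\}$. Call a finite set $H\subset\mathcal T_{\lfloor d/2\rfloor}$ *clustered* if

1) $\|h\|_\infty\le\delta^{-1/2}$ for all $h\in H$;
2) the values $h(0)$ are pairwise more than $2\Lambda$ apart;
3) for each $a\in\mathcal A$, the set $\{h(a):h\in H\}$ is covered by $k$ intervals of radius $1$.

**Lemma II.3.** *If $H$ is clustered and $\delta\le(\ln d)^{-2}$, then every $(L,\Lambda)$-decoder fails with probability at least $1-L/|H|-o(1)$ as $d\to\infty$.*

*Proof.* The polynomial is fixed before the run of outliers is known. We deal with this by adding a random polynomial that hides the location of the family.

Let $F$ be the Dirichlet kernel of degree $\lfloor d/2\rfloor$, scaled so that $F(0)=1$. Then $|F|\le1$, and $\|F\|_2\le d^{-1/2}$ for the uniform probability measure. For $h\in H$ and a sample point $\tau$, put
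$$f_{h,\tau}(\theta)=\delta\,(Fh)(\theta-\tau)\in\mathcal T_d .$$
Thus $\|f_{h,\tau}\|_\infty\le\sqrt\delta$ and $\|f_{h,\tau}\|_2\le\sqrt{\delta/d}$.

Let $P\in\mathcal T_d$ have independent centered Gaussian coordinates of variance $1/(64(2d+1)\ln d)$ in an orthonormal basis. Each $P(\theta)$ has variance $1/(64\ln d)$. With probability $1-O(1/d)$ we have $|P|\le1/4$ at $8d$ equally spaced points, and then $\|P\|_\infty\le1/2$ by the derivative bound. Shifting $P$ by $f_{h,\tau}$ changes its law by $O(\sqrt{\delta\ln d})=o(1)$ in total variation.

Fix $\lfloor N/(2g-1)\rfloor$ disjoint runs of $2g-1$ samples, and consider the following experiment.

- Independently choose $P$, a uniform $h\in H$, and a uniform run, with center $\tau$. Set $p=P+f_{h,\tau}$.
- Inside the run, make every sample an outlier and set $y_i=0$.
- For $i$ outside the run, fix $z_{i,1},\dots,z_{i,k}\in[-\sqrt\delta,\sqrt\delta]$, depending only on $i$ and $\tau$, so that for each $h'\in H$ the value $f_{h',\tau}(a_i)$ is within $\delta$ of some $z_{i,j_i(h')}$. Choose $\xi_i$ uniformly from $\{1,\dots,k\}$ and set $y_i=P(a_i)+z_{i,\xi_i}$.
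- Make such an $i$ an inlier if $\xi_i=j_i(h)$ and an independent coin of bias $k\alpha\le1$ lands heads. Otherwise make it an outlier.

Inliers satisfy $|y_i-p(a_i)|\le\delta$. The triple $(y,P,\tau)$ is independent of $h$, while $p(\tau)=P(\tau)+\delta h(0)$. So the list $S(\tau)$ is correct with probability at most $L/|H|$.

We now compare this experiment with the model. Given $(P,h,\tau)$, the outlier set $\mathcal O$ contains the chosen run, and contains every other sample independently with probability $\rho$. Let $M$ count the runs consisting only of outliers. The law of $\mathcal O$ then has density $M/\mathbb EM$ with respect to the model's law. In the model, $M$ is binomial with mean at least $4^{-g}d/(2g)\to\infty$, so the two laws differ by $o(1)$.

Hence $(p,\mathcal O)$ is within $o(1)$ of an independent pair, in which $p$ has the law of $P$ conditioned on $\|P\|_\infty\le1/2$ and $\mathcal O$ follows the model. Given such a pair, let the adversary draw $y$ from its conditional law in the experiment, reporting exact values if that law is undefined. This is legal, since $|y_i|\le1/2+2\sqrt\delta\le1$. The success probability changes by $o(1)$, and averaging gives a fixed bad $p$. ☐

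### D. Low-degree bumps

Write $x=|\sin(\theta/2)|$. An even polynomial of degree $2m$ in $x$ lies in $\mathcal T_m$. For $0\le i\le N/2$ we have $x(a_i)\ge2i/N$, so $x\ge2g/N$ on $\mathcal A$. We assume $2\le U\le d/8$.

**Lemma II.4.** *Let $0<s\le1$, let $m\le d/4$ be a positive integer, and put $t=8m/d$. In each case below there is $B\in\mathcal T_{\lfloor d/2\rfloor}$ with $B(0)=1$ that satisfies*
$$\|B\|_\infty\le\big(3\max\{1,t/s\}\big)^{2m},\qquad |B|\le\Big(\frac{3t^2}{sx}\Big)^{2m}\ \text{ where }x\ge s,\tag{1}$$
*and has the stated extra property.*

1) *If $0<s'<s$ and $m\ge2Us/s'$, then $|B|\le\Lambda^{-2}$ where $s'\le x\le s$.*
2) *If $m\ge\max\{4U,\,4dsN/N_0\}$, then $|B|\le\Lambda^{-2}$ at all points of $\mathcal A$ with $x\le s$.*

*There is also $B_0\in\mathcal T_{\lfloor d/2\rfloor}$ with $B_0(0)=\|B_0\|_\infty=1$ and $|B_0|\le\Lambda^{-2}$ where $x\ge32U/d$.*

*Proof.* We first find an even polynomial $Z$ of degree at most $2m$ that has the extra property, with $Z(0)=1$ and
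$$|Z(x)|\le(3\max\{1,x/s\})^{2m}.\tag{2}$$

In case 1, take
$$Z(x)=T_m\Big(\frac{s^2+s'^2-2x^2}{s^2-s'^2}\Big)\Big/\,T_m\Big(\frac{s^2+s'^2}{s^2-s'^2}\Big).\tag{3}$$
The denominator equals $\cosh\big(m\ln\frac{s+s'}{s-s'}\big)\ge\frac12e^{2ms'/s}\ge\Lambda^2$. The numerator has absolute value at most $1$ on $[s',s]$. Also $|Z|\le1$ on $[-s,s]$, which gives (2).

In case 2, note that $N\min\{1,U/g\}\le4dN/N_0$. If $U<g$, we may therefore use case 1 with $s'=\min\{2g/N,s/2\}$. If $U\ge g$, then $m\ge Ns$, and we take
$$Z(x)=\prod_{1\le i\le Ns/2}\big(1-x^2/x(a_i)^2\big).$$
This vanishes at all the required points. The $i$th factor is at most $(Ns/(2i))^2\max\{1,x/s\}^2$ in absolute value, and $\prod_i(Ns/(2i))^2\le e^{Ns}$. So (2) holds.

Now let $n=\lceil d/(8m)\rceil$ and $W=\big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\big)^2\in\mathcal T_{n-1}$. Then $W(0)=1$ and $0\le W\le\min\{1,t^2/x^2\}$. The product $B=ZW^{2m}$ has degree at most $m+d/4$. It satisfies $|B|\le|Z|$, and (1) follows from (2).

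For $B_0$, take $W^{2m}$ with $m=\lceil U\rceil$. Here $t\le16U/d$, so $B_0\le2^{-4U}\le\Lambda^{-2}$ where $x\ge32U/d$. ☐

### E. Two clustered families

*Proof of Theorem 1, part 1.* Increasing $\Lambda$ only helps the decoder, so assume $\Lambda\ge\max\{3k,e^2\}$. Put
$$m=\Big\lfloor\frac{\min\{d,\lambda/\ln\lambda\}}{16k}\Big\rfloor,\qquad q=\frac m{2U},\qquad s_j=\frac{32U}{d}\,q^{\,j-k+1}\quad(0\le j<k).$$
Since $\lambda\ge2\ln\ln d$, we have $q\ge2$ for large $d$. For $1\le j<k$, take $B_j$ from case 1 of Lemma II.4 with $(s',s)=(s_{j-1},s_j)$. Let $B_k=B_0$, and set
$$H=\{0\}\cup\{3\Lambda jB_j:1\le j\le k\}.$$

The values at $0$ are distinct multiples of $3\Lambda$. Since $t/s_j\le q^{k-1}$ for $j\ge1$, the bound (1) gives $\|B_j\|_\infty\le m^{2km}\le e^{\lambda/8}$. So the norm condition holds for large $d$.

For small $c$, the hypothesis gives $N\le gdq^{k-1}/(16U)$, that is, $s_0\le2g/N$. At each point of $\mathcal A$, some $B_j$ is therefore at most $\Lambda^{-2}$ in absolute value. One interval of radius $1$ covers both $0$ and $3\Lambda jB_j$ there, and $k-1$ more cover the remaining members. Thus $H$ is clustered, and Lemma II.3 gives failure probability at least $1/(k+1)-o(1)$. ☐

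*Proof of Theorem 2, part 1.* Let $Q=(D/U)^{1/(2J)}$ and $K=Q/48$. By hypothesis $K\ge4N/N_0$. For large $C$ we also have $K\ge1$ and $\Lambda\ge3k^J$. For $1\le j\le J$, put
$$s_j=\frac{32U}{d}Q^{2j-2},\qquad m_j=\lceil Kds_j\rceil .$$

For $1\le j<J$ we have $32U\le m_j\le2UQ^{2J-3}=2D/Q^3$. In particular $m_j\le d/4$ and $s_j\le1$. Take $B_j$ from case 2 of Lemma II.4 with $(s,m)=(s_j,m_j)$. Here $t/s_j\le16K=Q/3$, so (1) gives
$$\|B_j\|_\infty\le Q^{2m_j}\le e^{D/4},\qquad |B_j|\le3^{-2m_j}\le\Lambda^{-2}\ \text{ where }x\ge s_{j+1}.$$
On $\mathcal A$, then, $|B_j|$ can exceed $\Lambda^{-2}$ only where $s_j<x<s_{j+1}$, and $|B_0|$ can do so only where $x<s_1$. These $J$ regions are disjoint.

Let $H$ consist of the $k^J$ polynomials
$$h_w=3\Lambda\sum_{j=0}^{J-1}w_jk^jB_j,\qquad w\in\{0,\dots,k-1\}^J.$$
Their values at $0$ are distinct multiples of $3\Lambda$. Their norms are at most $\Lambda^2e^{D/4}\le\delta^{-1/2}$. At each point of $\mathcal A$ there is an index $j$ such that all the other terms together contribute at most $3k^J/\Lambda\le1$. Up to this error, $h_w$ depends there only on $w_j$.

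So $H$ is clustered, and Lemma II.3 gives failure probability at least $1/2-o(1)$. This exceeds $1/3$, because $d\ge D\ge C$. ☐

### F. A property of the noise

We turn to the upper bounds. Put
$$\beta=\frac12\Big(\alpha+\frac1{k+1}\Big),\qquad\epsilon=\frac{(k+1)\beta-1}{k(k+1)},\qquad\sigma=\frac{2\pi d}N .$$
To compute $S(\theta)$, we rescale each $q\in\mathcal T_d$ to the function $q(\theta+2\pi z/N)/\delta$. The samples, repeated periodically, become a translate $X$ of $\mathbb Z$. Write $Y_x$ for the data value at $x\in X$ divided by $\delta$.

By Hoeffding's inequality, with probability at least $1-1/N$, every run of a suitable length $\Theta(\ln N)$ has inlier fraction at least $(\alpha+\beta)/2$. Tiling by such runs shows that, for some $b=\Theta(\ln N)$,
$$\text{every interval }I\text{ with }|I|\ge b\text{ contains at least }\beta|I|\text{ inliers.}\tag{4}$$
This event does not depend on $\theta$. We assume it from now on, and the rest of the argument is deterministic.

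A function $f$ *fits* $I$ if $|f(x)-Y_x|\le2$ at $\beta|I|$ or more points of $X\cap I$. Two functions *collide* on $I$ if they differ by at most $4$ at $\epsilon|I|$ or more such points.

**Lemma II.5.** *If $k+1$ functions fit an interval $I$ with $|I|\ge b$, then two of them collide on $I$.*

*Proof.* Their agreement sets lie in a set of at most $|I|+1$ points. By inclusion–exclusion, the $\binom{k+1}2$ pairwise intersections have total size at least $((k+1)\beta-1)|I|-1\ge\binom{k+1}2\epsilon|I|$. ☐

A *candidate* is the rescaling of a polynomial $q\in\mathcal T_d$ with $\|q\|_\infty\le1$ that fits every interval of length at least $b$. By (4), $p$ gives a candidate. The *basic decoder* picks a maximal set of candidate values $f(0)$ that are pairwise more than $\Lambda$ apart, and outputs them multiplied by $\delta$. Its error is at most $\Lambda\delta$, so we only need to bound the size of its list.

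**Lemma II.6.** *If two candidates collide on $[-r,r]$, where $C_1D/\epsilon\le r\le D/\sigma$, then they differ by at most $e^{C_1D}$ on $|z|\le8r$.*

*Proof.* If $D=\lambda$, the difference is at most $2e^{\lambda+8\sigma r}\le e^{10\lambda}$. If $D=d$, use part 2 of Lemma II.1. ☐

It suffices to prove the upper bounds with $d(1+b/U)$ in place of $N_0$. Indeed, $N/(1+(\ln N)/U)$ increases with $N$, and at the stated thresholds $\ln N=O(\ln d+\ln C)$. In part 2 of Theorem 3 there is an extra term $O(\ln(\lambda/U))$, which is absorbed by raising $E$ by one.

### G. Analysis for lists of size k

**Lemma II.7.** *Let $U$ be at least a large constant depending on $\rho$, and let $V_*\ge U$. Let $r_0\ge V_*/\epsilon$, $r_i=8^ir_0$, and $n=\lceil(2k/\kappa)\ln(V_*/U)\rceil$. Suppose we have at most $k+1$ entire functions such that, for each $0\le i\le n$, some pair collides on $[-r_i,r_i]$ and differs by at most $e^{V_*}$ on $|z|\le8r_i$. Then some pair differs by at most $e^U$ at $0$.*

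*Proof.* Suppose not. Let $G(r,v)$ be the graph joining two functions when they differ by at most $e^v$ on $|z|\le r$. Let $c(r,v)$ be its number of components, which is nondecreasing in $r$. Define
$$\Phi(r)=\int_U^{V_*}(c(r,v)-1)\,\frac{dv}v\ \in\ [0,\,k\ln(V_*/U)].$$

Let $h$ be the difference of the pair given at scale $r_i$, and let $e^V$ be the maximum of $|h|$ on $|z|\le8r_i$. Then $U<V\le V_*$. By Lemma II.1, $|h|\le e^{(1-\kappa)V}$ on $|z|\le r_i$. In particular $(1-\kappa)V>U$.

For $(1-\kappa)V\le v<V-\ln k$, the pair is adjacent in $G(r_i,v)$. It is disconnected in $G(8r_i,v)$, because a path has at most $k$ edges and $ke^v<e^V$. Hence
$$\Phi(8r_i)-\Phi(r_i)\ge\ln\frac{V-\ln k}{(1-\kappa)V}\ge\frac\kappa2 .$$
The sum of these $n+1$ increments exceeds $k\ln(V_*/U)$, a contradiction. ☐

*Proof of Theorem 3, part 1.* Take $V_*=C_1D$ and $r_0=\max\{b,V_*/\epsilon\}$. We have $r_n\le D/\sigma$ as soon as
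$$N\ge2\pi d\cdot8^n\max\{b/D,\,C_1/\epsilon\}.$$
This follows from the hypothesis, with $E$ an absolute constant times $k/\kappa$. By Lemmas II.5 and II.6, any $k+1$ candidates satisfy the assumptions of Lemma II.7. So the basic decoder outputs at most $k$ values.

For $\rho=1-1/k$ we have $\epsilon=1/(2k^2(k+1))$, and so $k/\kappa=O(k\log k)$. ☐

### H. The algorithm

To compute the list, we replace candidates by low-degree Taylor polynomials and try all small subsets of the nearby data, in the spirit of RANSAC [FB81]. We describe the algorithm for error $2\Lambda\delta$. Running it with $\Lambda/2$ gives the theorem.

Take $V_*=C_1\lambda$ and $r_0=\max\{b,V_*/\epsilon\}$, with $r_i$ and $n$ as in Lemma II.7. Put $m=\lceil\lambda/n\rceil$.

**Pointwise List Fit Algorithm:**

INPUT: The data, rescaled around the requested point $\theta$.

DESIRED OUTPUT: At most $k$ numbers, one of them within $2\Lambda\delta$ of $p(\theta)$.

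1) For every $m+1$ points $x\in X\cap[-r_n,r_n]$ and every choice of signs, interpolate the values $Y_x\pm2$ by an algebraic polynomial $q$ of degree at most $m$.
2) Keep those $q$ that fit $[-r_i,r_i]$ for all $0\le i\le n$.
3) Greedily pick a maximal set of their values $q(0)$ that are pairwise more than $\Lambda$ apart. Output these values multiplied by $\delta$.

*Proof of Theorem 3, part 2.* We have $m\le2\lfloor\lambda\rfloor$. By part 2 of Lemma II.1, two polynomials of degree at most $m$ that collide on $[-r_i,r_i]$ differ by at most $e^{V_*}$ on $|z|\le8r_i$. Lemmas II.5 and II.7 now show that the output has at most $k$ members.

Next we check accuracy. With $E$ a suitable absolute multiple of $k/\kappa$, the hypothesis gives $r_n\le8^{-n}\lambda/\sigma$. The rescaling $f$ of $p$ is bounded by $e^{2\lambda}$ on $|z|\le\lambda/\sigma$. By Cauchy's estimates, its degree-$m$ Taylor polynomial $\tilde f$ at $0$ satisfies
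$$|f-\tilde f|\le2e^{2\lambda}8^{-n(m+1)}\le1\qquad\text{on }[-r_n,r_n].$$

Consider the polynomials of degree at most $m$ that are within $2$ of $Y$ at every inlier in $[-r_n,r_n]$. They form a polytope containing $\tilde f$, which is bounded because there are more than $m$ such inliers. Any vertex $q$ appears in Step 1, and survives Step 2 by (4). Since $\beta\ge\epsilon$, the polynomials $q$ and $\tilde f$ collide on every $[-r_i,r_i]$. Lemma II.7, applied to these two functions, gives $|q(0)-f(0)|\le\Lambda$. Step 3 loses at most another $\Lambda$.

Finally, Step 1 makes at most $(6er_n/(m+1))^{m+1}$ choices. The logarithm of this number is
$$O\big((m+1)(n+b/\lambda)\big)=O(\lambda+n+b)=O(\lambda+\ln N).$$
The running time is therefore $\mathrm{poly}(N,1/\delta)$. ☐

### I. Analysis for longer lists

We will color each pair of candidates by an interval on which it does not collide, in such a way that most candidates see few colors. We then use a standard local Ramsey bound; see [GLST87].

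**Lemma II.8.** *Color the edges of a complete graph on $M$ vertices so that each vertex sees at most $s$ colors and there is no monochromatic clique on $k+1$ vertices. Then $M\le(2s)^{ks}$.*

*Proof.* Pick a vertex and keep only its neighbors in its most frequent color. Repeat until one vertex remains. Each step keeps at least a $1/(2s)$ fraction of the vertices. The last vertex sees all the chosen colors, and no color is chosen $k$ times. So there are at most $ks$ steps. ☐

*Proof of Theorem 2, part 2.* Suppose $L$ candidates have values at $0$ that are pairwise more than $\Lambda$ apart. Put $V_*=2C_1D$.

Some $M\ge L/k$ of them differ pairwise by at most $e^{V_*}$ on $\mathbb R$. This is immediate if $D=\lambda$. If $D=d$, apply Lemmas II.5 and II.6 with $r=N/(2\pi)$. Among any $k+1$ candidates, two then differ by at most $e^{C_1D}$ over a full period. So $k$ balls of that radius cover all $L$ candidates, and we keep the most populated ball.

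Let $a=1/(4J)$, let $\eta=\Theta(1/J)$ be as in Lemma II.2, and put
$$U_1=\frac{aU}2,\qquad R=\frac{V_*}{U_1},\qquad\Gamma=\Big(\frac{64}a\Big)^2,\qquad\ell_0=\frac{4(U+b)}{\epsilon\eta}.$$
For large $C$, the hypothesis on $N$ gives
$$\sigma\le U_1/(\ell_0R^{1/J}).\tag{5}$$
We define one coloring for each length $\ell=\ell_0\Gamma^j$ in $[\ell_0,\ell_0R^{1/(2J)}]$. There are $\Omega(\ln R/(J\ln J))$ such lengths.

*The coloring.* Put $\phi_\ell(x)=U_1(|x|/\ell)^{1-a}$. For a pair with difference $h$, let $r$ be the largest $|x|$ with $\ln|h(x)|\ge\phi_\ell(x)$. It exists because $x=0$ qualifies and $h$ is bounded on $\mathbb R$.

If $r\le\ell$, then part 1 of Lemma II.2, applied with radius $\ell$ and height $U_1\ge\sigma\ell$, would give $|h(0)|\le\Lambda$. So $r>\ell$. Put $V=\phi_\ell(r)$. By continuity $\max|h(\pm r)|=e^V$. Hence $U_1\le V\le V_*$ and $r/\ell\le R^{1/(1-a)}$. Using (5) and $a/(1-a)\le1/(2J)$, we get
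$$\sigma\ \le\ \frac Vr=\frac{U_1}\ell\Big(\frac r\ell\Big)^{-a}\ \le\ \frac{a\epsilon\eta}8 .$$
Also $V\ge2V_0$ for large $C$. Color the pair by the dyadic interval $I$ from part 2 of Lemma II.2. Then $|I|\ge b$, and the pair does not collide on $I$. By Lemma II.5, there is no monochromatic clique on $k+1$ vertices.

*Few colors occur.* We always have $\ell_0\le r\le\ell_0R^3$, so there are $O(\ln R)$ possible lengths $|I|$. Each length allows $O(1/\eta)$ positions. All the colorings together thus use $O(J\ln R)$ colors.

*A candidate $f$ sees a given color $I$ in fewer than $k$ colorings.* Suppose instead that it sees $I$ in $k$ colorings, with partners $f_1,\dots,f_k$ and heights $V_1\le\dots\le V_k$. In the coloring for $\ell$, the height lies between $\phi_\ell(|I|/\eta)$ and twice that value. Hence $V_{j+1}\ge\frac12\Gamma^{1/2}V_j=32V_j/a$.

For $i<j$, at all but fewer than $\epsilon|I|$ points of $X\cap I$ we have $|f-f_j|>e^{V_j/2}$. At those points
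$$|f_i-f_j|>e^{V_j/2}-e^{8V_i/a}\ge e^{V_j/2}-e^{V_j/4}>4 .$$
So no two of $f,f_1,\dots,f_k$ collide on $I$, contradicting Lemma II.5.

Summed over all colorings, each candidate therefore sees $O(J\ln R)$ colors. By averaging and Markov's inequality, in some coloring at least $M/2$ candidates each see $O(J^2\ln J)$ colors. Lemma II.8 applied to these candidates gives $L\le kM\le\exp(O(J^2\ln^2J))$. ☐

## III. Lower bounds over $[-1,1]$

At an endpoint of the interval, a polynomial needs to be small on only one side. Each pair in the construction can then gain a factor $d^2$ in place of $d$.

*Proof of Theorem 1, part 2.* Again assume $\Lambda\ge\max\{3k,e^2\}$. For $u\in[-1,1]$, put $x=\sqrt{(1-u)/2}$. Let $q=d/(2U)$ and $s_j=q^{j-k}$ for $0\le j\le k$.

For $1\le j\le k$, let $Z_j$ be the polynomial (3) with $m=d$ and $(s',s)=(s_{j-1},s_j)$. It has degree $d$ in $u$ and equals $1$ at $u=1$. It satisfies $|Z_j|\le\Lambda^{-2}$ where $s_{j-1}\le x\le s_j$. By (2), for large $d$,
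$$3k\Lambda\|Z_j\|_\infty\le3k\Lambda(3q^{k-1})^{2d}\le d^{2kd}\le1/\delta .$$

Choose $p$ uniformly from $\{0\}\cup\{3\Lambda\delta jZ_j:1\le j\le k\}$. At any sample with $x\ge s_0$, the $k+1$ possible values are covered by $k$ intervals of radius $\delta$ with centers in $[-1,1]$. As in Lemma II.3, the adversary can make the reported value a uniformly random center, whatever $p$ is. At samples with $x<s_0$, it reports $0$ for outliers and the exact value for inliers.

We claim that with probability at least $1/2$ no inlier has $x<s_0$.

- A uniform sample has $x<s_0$ with probability $q^{-2k}$, so $N\le q^{2k}/2$ suffices.
- A Chebyshev sample has $x<s_0$ with probability $\frac2\pi\arcsin s_0\le q^{-k}$, so $N\le q^k/2$ suffices.
- Among $N\le q^{2k}/2$ equally spaced points, at most one has $x<s_0$. It is an outlier with probability $\rho\ge1/2$.

This event is independent of $p$, and on it the data are independent of $p$. The $k+1$ possible values of $p(1)$ are at least $3\Lambda\delta$ apart, so a list of size $k$ misses at least one of them. The decoder fails with probability at least $1/(2k+2)$. ☐

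## Appendix

*Proof of Lemma II.1.* Let $1\le n\le\epsilon r$. Taking every $\lfloor\epsilon r/n\rfloor$th point at which $|h|\le4$ gives nodes $x_1<\dots<x_n$ with spacing at least $\epsilon r/(2n)$. Hence
$$\sum_j\prod_{i\ne j}\frac r{|x_i-x_j|}\le\sum_j\frac{(2n/\epsilon)^{n-1}}{(j-1)!\,(n-j)!}=\frac{(4n/\epsilon)^{n-1}}{(n-1)!}\le(4e/\epsilon)^n.\tag{6}$$

For part 1, take $n=\lfloor2\kappa V\rfloor$. On $|z|\le r$, the Lagrange interpolant of $h$ is at most $4(8e/\epsilon)^n\le4e^{V/2}$ by (6). The remainder is
$$\frac1{2\pi i}\oint_{|\zeta|=8r}\frac{h(\zeta)}{\zeta-z}\prod_j\frac{z-x_j}{\zeta-x_j}\,d\zeta ,$$
which is at most $\frac87(2/7)^ne^V$ in absolute value. The two bounds sum to at most $e^{(1-\kappa)V}$ when $V_0$ is large.

For part 2, take $n=2m+1$. In the algebraic case, Lagrange's formula and (6) give $|h|\le4(36e/\epsilon)^n$ on $|z|\le8r$.

In the trigonometric case, put $w(z)=e^{2\pi iz/N}$. Then $w^mh$ is a polynomial of degree at most $2m$ in $w$. Since $r\le N/(2\pi)$, we have $|w(x_i)-w(x_j)|\ge4|x_i-x_j|/N$. On $|z|\le8r$ we also have $|w(z)|^{\pm1}\le e^8$ and $|w(z)-w(x_j)|=O(r/N)$. Lagrange's formula in $w$, together with (6), gives $|h|\le O(1/\epsilon)^n$. ☐

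*Proof of Lemma II.2.* For part 1, let $\Omega$ be the plane with the real rays $|x|\ge r$ removed, and let $\zeta=\sqrt{1-z^2/r^2}$ be the principal branch on $\Omega$. Then $\mathrm{Re}\,\zeta\ge|\mathrm{Im}\,z|/r$ and $|\zeta|\le1+|z|/r$. Moreover $\mathrm{Re}\,\zeta^{1-a}\ge\sin(\pi a/2)|\zeta|^{1-a}\ge a|\zeta|^{1-a}$. The function
$$G=V\big(1+a^{-1}\mathrm{Re}\,\zeta^{1-a}+\mathrm{Re}\,\zeta\big)$$
is harmonic on $\Omega$.

On the rays, $(|x|/r)^{1-a}\le1+|\zeta|^{1-a}$, so $\ln|h|\le G$ there. Since $V\ge\sigma r$, the subharmonic function $\ln|h|-G$ is bounded above. The Phragmén–Lindelöf principle gives $\ln|h|\le G\le(2V/a)(1+|z|/r)$.

Part 2 localizes at a maximum, in the spirit of [Kov01]. Let $x_*$ maximize $|h|$ on $[-r,r]$, and put $W=\ln|h(x_*)|$. Then $V\le W\le4V/a$. For all real $x$ we have $\ln|h(x)|\le W+V|x-x_*|/r$.

Let $c=\kappa/16$, and consider the disc of radius $cr$ about $x_*$. We have $\ln|h|\le W+cV$ on its real diameter, and $\ln|h|\le6V/a$ throughout. In either half-disc, the harmonic measure of the arc at $z$ is at most $2|z-x_*|/(cr)$. So for $|z-x_*|\le8\eta r$,
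$$\ln|h(z)|\le W+cV+\frac{96\eta V}{ac}\le(1+\kappa/8)W .$$

Let $I$ be the dyadic interval containing $x_*$ with $\eta r/2<|I|\le\eta r$. The last display gives $|h|\le e^{8V/a}$ on $I$.

Suppose that $|h|\le e^{V/2}$ at $\epsilon|I|$ or more points of $X\cap I$. Apply part 1 of Lemma II.1 to $e^{-W/2}h(x_*+z)$, with radius $|I|$ and height $V'=(1/2+\kappa/8)W$. This is allowed because $V_0\le V'\le4V/a\le\epsilon|I|$. At $z=0$ it yields $W/2\le(1-\kappa)V'<W/2$, a contradiction. ☐
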